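# An Alexandrov Theorem on the Singular Strata of Closed Sets via Asymptotic Derivability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order asymptotic derivability is a hypothesis used for optimality conditions in set-valued optimization. We ask what it implies about a closed subset of a Euclidean space. At a single point, it reduces the asymptotic cone to a first-order object. Globally, it forces second-order smoothness. Consider the points at which the lineality space of the contingent cone has dimension $k$ and the set is asymptotically derivable in a nonmeagre set of directions of that space. We prove that all these points lie on countably many $k$-dimensional $C^{1,1}$ manifolds. At $\mathcal H^k$-almost all of them, the second-order contingent sets in the directions of the lineality space are translates of the contingent cone by a quadratic map. In the latter statement, "nonmeagre" cannot be replaced by "of full measure". As an application, we consider set-valued problems with closed epigraph. For almost every pair of a linear perturbation and a multiplier, the second-order necessary and sufficient conditions coincide at all stationary points of the above kind.

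**Keywords.** Set-valued optimization, asymptotic derivability, second-order contingent sets, stratification, rectifiability, Alexandrov theorem, generic optimality conditions.

**Mathematics Subject Classification:** 49J53, 28A75, 90C29, 90C46.

## 1 Introduction

Let $X$ and $Y$ be Euclidean spaces, let $C\subset Y$ be a proper, closed, convex, and pointed cone with nonempty interior, and let $F:X\rightrightarrows Y$ have a closed epigraph $S$. Consider the problem

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad x\in X,$$

where constraints are encoded by empty values of $F$. Second-order conditions at $z\in S$ in a direction $w$ describe the shape of $S$ near the points $z+rw$. At the scale $r^2$ one sees the second-order contingent and adjacent sets. At the scales between $r^2$ and $r$ one sees the asymptotic tangent and adjacent cones.

Asymptotic second-order cones go back to Penot [16] and to Cambini, Martein, and Vlach [3]; see the survey [11], and [21] for a later use in set-valued optimization. Khan and Tammer [13] call a set *asymptotic derivable* when its two asymptotic cones agree. They impose this on the epigraph in order to carry out the Dubovitskii–Milyutin scheme. We ask what a closed set with this property must look like. We have not found the question in the literature.

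At first sight the property has no second-order content, since it forces the asymptotic cone to be the contingent cone of the contingent cone (Proposition 2.1). Nevertheless, it determines the second-order structure of the set almost everywhere, even along its singularities. Let $S$ be any closed subset of a Euclidean space. Let $L(z)$ be the lineality space of the contingent cone $T(S,z)$, and let $\Sigma_k$ be the set where $\dim L(z)=k$. We prove the following.

1. Let $M$ be any $C^2$ manifold. At almost every point of $S\cap M$, and for a residual set of directions tangent to $M$, the second-order contingent set is a translate of the asymptotic cone (Theorem 3.1). No derivability is assumed here.
2. Consider the points of $\Sigma_k$ at which $S$ is asymptotically derivable in a nonmeagre or non-null set of directions of $L(z)$. They lie on countably many $k$-dimensional $C^{1,1}$ manifolds tangent to $L(z)$, with no exceptional set (Theorem 4.1).
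3. For $\mathcal H^k$-almost every $z\in\Sigma_k$, asymptotic derivability in a nonmeagre set of directions of $L(z)$ is equivalent to a uniform second-order expansion of $S$ along $L(z)$ (Theorem 5.1).
4. For almost every linear perturbation of $(P)$ and multiplier, the second-order necessary and sufficient conditions coincide at every stationary point that satisfies the derivability hypothesis in item 3 (Theorem 6.1).

We now recall the closest earlier work. Alberti [1] proved that the singular strata of convex sets are $C^2$ rectifiable. Menne and Santilli [15] extended this to the points where a closed set is touched by balls from sufficiently many independent directions. Rataj and Zajíček [17] cover $k$-dimensional sets of positive reach by countably many $k$-dimensional $C^{1,1}$ surfaces. Our hypothesis is complementary to these. It requires no normal vectors, and it allows re-entrant edges and crossings. The criteria of Del Nin and Idu [6] assume that the set to be covered is itself concentrated near paraboloids. Here the hypothesis concerns $S$, and the corresponding estimate for its strata has to be derived.

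Menne [14] showed that a set approximated to order $O(r^2)$ by its tangent planes is almost everywhere approximated to order $o(r^2)$ by paraboloids. He also suggested characterizing such differentiability by the tangent sets of set-valued analysis. Theorem 5.1 extends the two-sided form of his result from tangent planes to arbitrary contingent cones, and from uniform approximation to a hypothesis in individual directions. It also gives the suggested characterization, almost everywhere, for strong differentiability of order two. Generic second-order conditions are known for smooth programs [19] and for semialgebraic or definable scalar problems [9]. Theorem 6.1 needs neither structure.

Two ideas are borrowed. Lemma 3.1 combines, after a parabolic change of variable, the cluster set arguments of Dolzhenko [8] and Collingwood [4]. Section 4 uses the principle that nearby points with nearly equal blow-ups force an invariance of the blow-up. This underlies Federer's dimension reduction and the first-order rectifiability theorems in [5, 7]. We apply it at points displaced along the lineality spaces, which need not belong to $S$, and this yields the second-order estimate.

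The paper has seven sections. Section 2 fixes the notation. Sections 3 and 4 contain the results along a given manifold and the stratification. Section 5 gives the Alexandrov theorem and examples showing its sharpness. Section 6 treats optimality conditions, and Section 7 contains some final remarks.

## 2 Preliminaries

Throughout, $S$ is a nonempty closed subset of $Z=\mathbb R^d$, and $P:=(0,\infty)$. For $p\in Z$ and $\rho\in P$ we put

$$S_{p,\rho}:=(S-p)/\rho .$$

Limits of sets are taken in the sense of Painlevé and Kuratowski. We write $\mathcal H^k$ for Hausdorff measure and $K^*$ for the positive dual of a cone $K$.

**Definition 2.1.** *Let $z\in S$ and $w\in Z$.*

1. *The contingent cone $T(S,z)$ is the outer limit of $S_{z,\rho}$ as $\rho\downarrow0$.*
2. *The second-order contingent set $T^2(S,z,w)$ and adjacent set $K^2(S,z,w)$ are the outer and inner limits of $S_{z+rw,\,r^2/2}$ as $r\downarrow0$.*
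3. *The asymptotic tangent cone $\widetilde T^2(S,z,w)$ and adjacent cone $\widetilde K^2(S,z,w)$ are the outer and inner limits of $S_{z+rw,\,rt}$ as $t\downarrow0$ and $r/t\downarrow0$.*

**Definition 2.2** ([13]). *The set $S$ is asymptotically derivable at $z$ in the direction $w$ if $\widetilde T^2(S,z,w)=\widetilde K^2(S,z,w)$. It is second-order derivable there if $T^2(S,z,w)=K^2(S,z,w)$.*

**Remark 2.1.** The space $\mathcal F$ of all closed subsets of $Z$, including $\emptyset$, is compact and metrizable for set convergence [2, Chapter 5]. We fix a metric $\delta$ on it. The map $(B,p,\rho)\mapsto(B-p)/\rho$ is continuous on $\mathcal F\times Z\times P$. An outer limit is the union, and an inner limit is the intersection, of all subsequential limits [18, Proposition 4.19]. Each derivability property therefore says that the corresponding family of sets converges in $\mathcal F$. For $w=0$, both say that $S_{z,\rho}\to T(S,z)$.

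We define

$$L(z):=\{v\in Z\mid T(S,z)+v=T(S,z)\},\qquad \Sigma_k:=\{z\in S\mid\dim L(z)=k\}.$$

The set $L(z)$ is a subspace because $T(S,z)$ is a cone. We begin with an elementary observation.

**Proposition 2.1.** *For $w\in T:=T(S,z)$ we have*

$$\widetilde K^2(S,z,w)\subset T(T,w)\subset\widetilde T^2(S,z,w).$$

*In particular, if $S$ is asymptotically derivable at $z$ in a direction $w\in L(z)$, then $S_{z+rw,rt}\to T$.*

*Proof.* Notice that $S_{z+rw,rt}=(S_{z,r}-w)/t$. Let $h\in\widetilde K^2(S,z,w)$ and $\varepsilon>0$. If $t$ and $r/t$ are small, then $\operatorname{dist}(w+th,S_{z,r})\le\varepsilon t$. Letting $r\downarrow0$ with $t$ fixed gives $\operatorname{dist}(w+th,T)\le\varepsilon t$. Hence $h\in T(T,w)$.

Next let $w+t_nh_n\in T$ with $t_n\downarrow0$ and $h_n\to h$. Choose $r_n<t_n/n$ such that $\operatorname{dist}(w+t_nh_n,S_{z,r_n})<t_n/n$. This shows that $h\in\widetilde T^2(S,z,w)$. Finally, $T(T,w)=T$ for $w\in L(z)$. □

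The next definition describes the second-order regularity that we will obtain.

**Definition 2.3.** *A point $z\in S$ is an Alexandrov point if there is a homogeneous quadratic map $q:L(z)\to L(z)^\perp$ such that*

$$S_{z+w_n+q(w_n)/2,\ \rho_n}\to T(S,z)\quad\text{whenever } w_n\in L(z),\ \rho_n\downarrow0,\ |w_n|^2=O(\rho_n).\tag{1}$$

At an Alexandrov point, for every $w\in L(z)$,

$$\widetilde T^2(S,z,w)=\widetilde K^2(S,z,w)=T(S,z),\qquad T^2(S,z,w)=K^2(S,z,w)=q(w)+T(S,z).\tag{2}$$

In particular, $q$ is unique.

**Remark 2.2.** Suppose that $T(S,z)=L(z)$. Then (1) says that, within distance $r$ of $z$, the set $S$ and the paraboloid $\{z+w+q(w)/2\mid w\in L(z)\}$ are $o(r^2)$ apart. Indeed, such an approximation gives (1) by rescaling. Conversely, assume (1). The paraboloid is close to $S$ because $0\in T(S,z)$. If the points $z+w+q(w)/2+\nu\in S$, with $\nu\perp L(z)$, tend to $z$, then the cluster points of $\nu/(|w|^2+|\nu|)$ lie in $T(S,z)\cap L(z)^\perp=\{0\}$, so $\nu=o(|w|^2)$.

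This is strong pointwise differentiability of order two in the sense of [14]. Likewise, a two-sided $O(r^2)$ approximation by $z+L(z)$ implies asymptotic derivability in all nonzero directions of $L(z)$.

For a set-valued map $F$, we write $F_+(x):=F(x)+C$ and $\operatorname{epi}(F):=\operatorname{gph}(F_+)$. With $S=\operatorname{epi}(F)$, the contingent derivative $DF_+(z)$ has graph $T(S,z)$, and the second-order contingent derivative $D^2_cF_+(z,w)$ has graph $T^2(S,z,w)$.

## 3 Second-Order Tangent Sets by the Cluster Set Approach

We first recall an argument from cluster set theory (cf. [4, 8]), with a proof of the form that we need.

**Lemma 3.1.** *Let $k\ge1$ and let $\Phi:\mathbb R^k\times P\to\mathcal F$ be continuous. Let $\mathcal B(a)$ be the family of all limits of $\Phi(b_n,s_n)$ with $s_n\downarrow0$ and $|b_n-a|=O(s_n)$. Let $\mathcal B(a,u)$ be the family of all limits of $\Phi(a+s_nu,s_n)$ with $s_n\downarrow0$. Then, for almost every $a$, the equality $\mathcal B(a,u)=\mathcal B(a)$ holds for a residual set of $u\in\mathbb R^k$.*

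*Proof.* Let $\mathcal O$ range over a countable base of $\mathcal F$, let $U$ range over the open rational balls of $\mathbb R^k$, and let $j\in\mathbb N$. The sets

$$E(\mathcal O,U,j):=\{a\mid \Phi(a+su,s)\notin\mathcal O\text{ for all }u\in U,\ 0<s<1/j\}$$

are closed. Almost every $a$ is a density point of each of these sets that contains it. Fix such an $a$.

Suppose that $a\in E(\mathcal O,U,j)$, $s_n\downarrow0$, and $|b_n-a|=O(s_n)$. By density, the ball $b_n-s_nU$ meets $E(\mathcal O,U,j)$ for large $n$. Hence $\Phi(b_n,s_n)\notin\mathcal O$, and so $\mathcal O$ does not meet $\mathcal B(a)$.

Consequently, if $\mathcal O$ meets $\mathcal B(a)$, then for every $j$ the open set

$$\{u\mid\Phi(a+su,s)\in\mathcal O\text{ for some }s\in(0,1/j)\}$$

meets every $U$, and is thus dense. For $u$ in the intersection of these countably many sets, we have $\mathcal B(a)\subset\mathcal B(a,u)$. The opposite inclusion is trivial. □

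For a $C^2$ submanifold $M$, let $q_z(w)$ denote its second fundamental form at $z$, evaluated at $(w,w)$.

**Theorem 3.1.** *Let $M\subset Z$ be a $C^2$ submanifold of dimension $k\ge1$. For $\mathcal H^k$-almost every $z\in S\cap M$ there is a residual set $R\subset T_zM$ with the following properties. The cones $\widetilde T^2(S,z,w)$ and $\widetilde K^2(S,z,w)$ do not depend on $w\in R$, and for $w\in R$,*

$$T^2(S,z,w)=q_z(w)+\widetilde T^2(S,z,w),\qquad K^2(S,z,w)=q_z(w)+\widetilde K^2(S,z,w).\tag{3}$$

*If $S$ is asymptotically derivable or second-order derivable at $z$ in one direction of $R$, then*

$$S_{p_n,\rho_n}\to T(S,z)\quad\text{whenever } p_n\in M,\ \rho_n\downarrow0,\ |p_n-z|^2=O(\rho_n).\tag{4}$$

*Proof.* It suffices to work in one $C^2$ parametrization $\phi:\mathbb R^k\to M$ of an open part of $M$. Apply Lemma 3.1 to $\Phi(b,s):=S_{\phi(b),s^2/2}$, and let $z=\phi(a)\in S$ with $a$ nonexceptional. Then $\mathcal B:=\mathcal B(a)$ consists of all limits of $S_{p_n,\rho_n}$ along sequences as in (4).

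This family is invariant under translation by any $v\in T_zM$, since $p_n$ can be replaced by a point $p_n+\rho_nv+o(\rho_n)$ of $M$. Define the residual set

$$R:=\{\phi'(a)u\mid\mathcal B(a,u/j)=\mathcal B\text{ for all }j\in\mathbb N\},$$

and let $w=\phi'(a)u\in R$. By Taylor's formula, $S_{z+sw,s^2/2}$ is the translate of $\Phi(a+su,s)$ by $\phi''(a)(u,u)+o(1)$. Moreover, $\phi''(a)(u,u)-q_z(w)\in T_zM$. Hence the subsequential limits of $S_{z+sw,s^2/2}$ are exactly the sets $q_z(w)+B$ with $B\in\mathcal B$.

If $t_n\to0$ and $r_n/t_n\to0$, then $\phi(a+r_nu)=z+r_nw+o(r_nt_n)$. Thus $S_{z+r_nw,r_nt_n}$ and $S_{\phi(a+r_nu),r_nt_n}$ have the same subsequential limits, and these belong to $\mathcal B$. Conversely, given $B\in\mathcal B$, choose $s_j<j^{-2}$ such that $\delta(\Phi(a+s_ju/j,s_j),B)<1/j$. Set $r_j:=s_j/j$ and $t_j:=js_j/2$. Then $t_j\to0$, $r_j/t_j\to0$, and $r_jt_j=s_j^2/2$. Therefore $S_{z+r_jw,r_jt_j}\to B$.

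Taking unions and intersections over $\mathcal B$ proves (3) and the independence of $w$. Under either derivability assumption, $\mathcal B$ has a single member. Since $\mathcal B$ contains all subsequential limits of $S_{z,\rho}$, this member is $T(S,z)$. Compactness of $\mathcal F$ now gives (4). □

## 4 Stratification by the Whitney Approach

Theorem 3.1 requires a manifold. In this section we show that derivability produces one.

Call a direction $w\in L(z)$ *good* if at least one of the following holds:

- $S$ is asymptotically derivable at $z$ in the direction $w$;
- $T^2(S,z,w)=K^2(S,z,w)$, and this set is a translate of $T(S,z)$.

Let $W(z)$ be the set of good directions. Let $\Gamma_k$ be the set of $z\in\Sigma_k$ for which $W(z)$ is nonmeagre in $L(z)$ or is not Lebesgue null in $L(z)$. For $k=0$, either condition means that $0\in W(z)$.

**Lemma 4.1.** *Let $w\in W(z)$, and let $\mathcal N$ be a neighborhood of $T(S,z)$ in $\mathcal F$. Then there are $i,j\in\mathbb N$ such that $S_{z+sw/i,\,s^2}\in\mathcal N$ for all $0<s\le1/j$.*

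*Proof.* In the first case, use Proposition 2.1 with $r=s/i$ and $t=is$, noting that $r/t=i^{-2}$. In the second case, write $T^2(S,z,w)=h+T(S,z)$. As $s\downarrow0$, the sets in question converge to $h/(2i^2)+T(S,z)$. This limit is interior to $\mathcal N$ for large $i$. □

**Theorem 4.1.** *For $0\le k\le d$, the set $\Gamma_k$ is a countable union of sets $E$ with the following property. There are a $k$-dimensional subspace $H$ and a $C^{1,1}$ map $\psi:H\to H^\perp$ whose graph $M$ satisfies*

$$E\subset M,\qquad T_zM=L(z)\quad\text{for every }z\in E.$$

*In particular, $\Gamma_0$ is countable.*

*Proof.* We attach to each point data from a countable list, and then verify Whitney's conditions for points with the same data.

*Step 1: the data.* Let $z\in\Gamma_k$. Choose a $k$-dimensional coordinate subspace $H$ with $L(z)\cap H^\perp=\{0\}$, and let $\pi$ be the orthogonal projection onto $H$. Then $z+L(z)$ is the graph of an affine map $\alpha_z:H\to H^\perp$. Denote its linear part by $\Lambda_z$.

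Fix once and for all a countable family of closed subsets of $\mathcal F$ that contains a neighborhood base at every point. Choose from it a neighborhood $\mathcal N$ of $T(S,z)$ such that

$$B\in\mathcal N,\quad v\in H^\perp,\quad \tfrac12\le|v|\le1\quad\Longrightarrow\quad B+v\notin\mathcal N.\tag{5}$$

This is possible, for otherwise a passage to the limit would give a nonzero $v\in H^\perp$ with $T(S,z)+v=T(S,z)$.

If $k=0$, Lemma 4.1 gives $j$ such that $S_{z,s^2}\in\mathcal N$ for $0<s\le1/j$. Two distinct points $z,z'$ with the same $\mathcal N$ and $j$ satisfy $|z-z'|>j^{-2}$, since otherwise $s^2=|z-z'|$ would contradict (5). Thus $\Gamma_0$ is countable.

Now let $k\ge1$, and consider the closed sets

$$V_j(z):=\{u\in H\mid S_{z+s(u+\Lambda_zu),\,s^2}\in\mathcal N\text{ for all }0<s\le1/j\}.$$

By Lemma 4.1, $\pi W(z)\subset\bigcup_{i,j}iV_j(z)$. A closed null set is nowhere dense. Hence, under either hypothesis on $W(z)$, some $V_j(z)$ has positive measure. Put $\gamma:=4^{-k-1}$. By the density theorem, there is a closed rational ball $U\subset H$ with

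$$\operatorname{vol}(U\setminus V_j(z))<\gamma\operatorname{vol}(U).\tag{6}$$

There are only countably many choices of $(H,\mathcal N,j,U)$. We fix one and consider the points that have these data.

*Step 2: subdivision.* By equivalence of norms, there is $\kappa\ge1$ such that every affine map $g:H\to H^\perp$ satisfies

$$\kappa^{-1}(|g(0)|+\|g'\|)\le\max_U|g|\le\kappa(|g(0)|+\|g'\|).\tag{7}$$

Choose $\theta>0$ such that $\operatorname{vol}(U\setminus(U-h))<\gamma\operatorname{vol}(U)$ whenever $h\in H$ and $|h|\le\theta$.

For two points $z,z'$, write $a:=\pi z$, $a':=\pi z'$, and $\beta:=\alpha_z-\alpha_{z'}$. Then

$$\beta'=\Lambda_z-\Lambda_{z'},\qquad\beta(a)=(z-a)-(z'-a')-\Lambda_{z'}(a-a').$$

Divide the points into countably many sets $E$ according to the position of $(z,\Lambda_z)$. We can arrange that these pairs are bounded on each $E$ and that

$$\kappa\big(j^2|\beta(a)|+j\|\beta'\|\big)<1\quad\text{for all }z,z'\in E.\tag{8}$$

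*Step 3: the main estimate.* We claim that, for $z,z'\in E$,

$$|\beta(a)|\le\kappa\theta^{-2}|a-a'|^2,\qquad\|\beta'\|\le\kappa\theta^{-1}|a-a'|.\tag{9}$$

We may assume that $\beta\ne0$. Put $g_s(u):=s^{-2}\beta(a+su)$. By (7) and (8), the continuous function $s\mapsto\max_U|g_s|$ tends to infinity as $s\downarrow0$ and is less than $1$ at $s=1/j$. Choose $s\in(0,1/j)$ at which it equals $1$. Then (7) gives

$$|\beta(a)|\le\kappa s^2,\qquad\|\beta'\|\le\kappa s.$$

It therefore suffices to show that $|a-a'|>\theta s$.

Assume the contrary, so that $h:=(a-a')/s$ satisfies $|h|\le\theta$. Choose $u_0\in U$ with $|g_s(u_0)|=1$. The ball $U':=\frac34u_0+\frac14U\subset U$ has volume $4\gamma\operatorname{vol}(U)$. Since $g_s$ is affine, $\frac12\le|g_s|\le1$ on $U'$.

By (6) and the choice of $\theta$, the points $u\in U$ for which $u\notin V_j(z)$ or $u+h\notin V_j(z')$ have total volume less than $3\gamma\operatorname{vol}(U)$. Hence there is $u\in U'$ with $u\in V_j(z)$ and $u+h\in V_j(z')$. Define

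$$p:=z+s(u+\Lambda_zu),\qquad p':=z'+s\big(u+h+\Lambda_{z'}(u+h)\big).$$

These are the points of $z+L(z)$ and $z'+L(z')$ above $a+su$, so $p-p'=s^2g_s(u)$. Both $S_{p,s^2}$ and

$$S_{p',s^2}=S_{p,s^2}+g_s(u)$$

belong to $\mathcal N$. This contradicts (5) and proves (9).

*Step 4: extension.* By (9), $\pi$ is injective on $E$. Prescribe on $\pi E$ the values $\psi(\pi z):=z-\pi z$ and the derivatives $\Lambda_z$. These data are bounded, and (9) is precisely Whitney's $C^{1,1}$ compatibility condition for them. They extend by continuity to the closure of $\pi E$. The Whitney extension theorem [20, Chapter VI, Theorem 4] gives the required map on $H$. □

Theorem 4.1 also has a topological consequence.

**Corollary 4.1.** *Suppose that $S$ is asymptotically derivable at every $z\in S$ in every direction of $L(z)$. Then $S$ is a $C^{1,1}$ submanifold near each point of a relatively open dense subset of $S$.*

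*Proof.* Let $O$ be a nonempty relatively open subset of $S$. By Theorem 4.1 and Baire's theorem, some $C^{1,1}$ graph $M$ contains a nonempty relatively open set $O'\subset O$. Choose $M$ of least possible dimension $k$. Every graph of smaller dimension then meets $O'$ in a nowhere dense set. By Theorem 4.1, $\dim L(z)\ge k$ for a residual set of $z\in O'$. At these points $T(S,z)=T_zM$.

The continuous maps $z\mapsto S_{z,\rho}$ converge pointwise on $S$ as $\rho\downarrow0$. For each $i$, the closed sets

$$\{z\in S\mid\delta(S_{z,\rho},S_{z,\rho'})\le1/i\text{ for all }\rho,\rho'\le1/j\},\qquad j\in\mathbb N,$$

cover $S$, so their relative interiors have a dense union. Choose $z_0\in O'$ that lies in this union for every $i$ and satisfies $T(S,z_0)=T_{z_0}M$. Then $S_{z,\rho}\to T_{z_0}M$ as $z\to z_0$ in $S$ and $\rho\downarrow0$.

Suppose that points $p_n\in M\setminus S$ converge to $z_0$. Let $z_n$ be nearest points of $S$, and put $\rho_n:=|p_n-z_n|$. Eventually $z_n\in M$, so the vectors $(p_n-z_n)/\rho_n$ cluster in $T_{z_0}M$. But they have distance $1$ from $S_{z_n,\rho_n}$, a contradiction. Hence $S$ and $M$ agree near $z_0$. □

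## 5 Alexandrov Points

Let $\Gamma_k'\subset\Gamma_k$ be the set of $z\in\Sigma_k$ for which $W(z)$ is nonmeagre in $L(z)$. By Remark 2.1, every point of $\Gamma_0'$ is an Alexandrov point.

**Lemma 5.1.** *For $k\ge1$, the set $\Gamma'_k$ is a countable union of sets $E$, each contained in the graph $M$ of a map $\psi:H\to H^\perp$ with $T_zM=L(z)$ on $E$, and each of one of the following kinds.*

*(I) The map $\psi$ is $C^2$, and every $z\in E$ is an Alexandrov point with $q=q_z$.*

*(II) The map $\psi$ is $C^{1,1}$, and $\pi E$ is null in $H$.*

*Proof.* Intersect the sets of Theorem 4.1 with $\Gamma'_k$. A $C^{1,1}$ map agrees with a $C^2$ map outside a set of arbitrarily small measure [10, 3.1.15]. Their first derivatives agree at density points of the coincidence set. Apart from sets of kind (II), we may therefore assume that $M$ is $C^2$ and that Theorem 3.1 applies at each $z\in E$.

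The nonmeagre set $W(z)$ meets the residual set $R$, so (4) holds. Near $z$, the manifold $M$ consists of the points $z+w+q_z(w)/2+o(|w|^2)$ with $w\in L(z)$. Hence (4) gives (1). □

**Theorem 5.1.** *Let $S\subset\mathbb R^d$ be closed and let $0\le k\le d$. For $\mathcal H^k$-almost every $z\in\Sigma_k$, the following are equivalent.*

*(a) The set $S$ is asymptotically derivable at $z$ in a nonmeagre set of directions of $L(z)$.*

*(b) For a nonmeagre set of $w\in L(z)$, the sets $T^2(S,z,w)$ and $K^2(S,z,w)$ coincide and are a translate of $T(S,z)$.*

*(c) The point $z$ is an Alexandrov point. In particular, (2) holds for every $w\in L(z)$.*

*Proof.* By (2), (c) implies (a) and (b) at every point. Each of (a) and (b) implies that $z\in\Gamma_k'$. This settles the case $k=0$. For $k\ge1$, apply Lemma 5.1 and notice that sets of kind (II) are $\mathcal H^k$-null. □

The conditions hold almost everywhere on every stratum of a convex set, and hence for closed epigraphs of $C$-convex maps.

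**Proposition 5.1.** *If $S$ is closed and convex, then $\mathcal H^k$-almost every point of $\Sigma_k$ is an Alexandrov point.*

*Proof.* For $k=0$, use the convergence $S_{z,\rho}\to T(S,z)$. For $k\ge1$, Alberti's theorem [1, Theorem 3] covers $\mathcal H^k$-almost all of $\Sigma_k$ by countably many $k$-dimensional $C^2$ manifolds $M$. In a parametrization $\phi$ of $M$, the function $\operatorname{dist}(\phi(\cdot),S)$ is locally semiconvex. By the classical Alexandrov theorem, it has a second-order Taylor polynomial almost everywhere. This polynomial vanishes at density points of the zero set.

Thus, for almost every $z\in\Sigma_k\cap M$ and each $w\in T_zM$, there are $p_r\in S$ with $p_r=z+rw+O(r^2)$. It follows that $T_zM\subset L(z)$, and equality holds by dimension. For $p\in S$ and $\tau>0$, the points $p_r+\tau rt(p-p_r)$ belong to $S$ when $\tau rt\le1$. They show that $\tau(p-z)\in\widetilde K^2(S,z,w)$. Hence $T(S,z)\subset\widetilde K^2(S,z,w)$. Since $S_{z+rw,rt}\subset T(S,z)$, condition (a) of Theorem 5.1 holds. □

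The following examples show that the hypotheses and conclusions are sharp.

**Example 5.1.** *In Theorem 5.1, category cannot be replaced by measure.* For $j\ge2$, put $G_j:=2^{-j}\mathbb Z^2$, and define the 1-Lipschitz function

$$f(x):=\sup_{j\ge2}\max\{0,\,4^{-j}-\operatorname{dist}(x,G_j)\}.$$

Let $S:=\operatorname{epi}(f)$, and let $E$ be the set of $x\in[0,1]^2$ with $\operatorname{dist}(x,G_j)>4^{-j}$ for all $j\ge2$. Its area is at least $1-\pi/12$. At almost every $x\in E$ we have $f'(x)=0$, and so $L(x,0)=\mathbb R^2\times\{0\}$.

Fix $u\in\mathbb R^2$. The set of $x\in[0,1]^2$ for which the segment $[x,x+2^{-j}u]$ comes within $j4^{-j}$ of $G_j$ has area $O(j2^{-j})$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $x\in E$ and almost every $u$ this occurs for only finitely many $j$. For such $x$ and $u$, we claim that

$$f(x+r_nu+\rho_nh_n)=o(\rho_n)\quad\text{if }\rho_n\downarrow0,\ r_n>0,\ r_n^2=o(\rho_n),\text{ and }(h_n)\text{ is bounded}.$$

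Otherwise, along a subsequence there are $\varepsilon>0$ and indices $j_n$ with

$$4^{-j_n}-\operatorname{dist}(x+r_nu+\rho_nh_n,G_{j_n})\ge\varepsilon\rho_n.$$

Since $x\in E$, we have $j_n\to\infty$. Moreover, $r_n=o(2^{-j_n})$ and $\operatorname{dist}(x+r_nu,G_{j_n})=O(4^{-j_n})$, a contradiction. Thus $S$ is asymptotically derivable at $(x,0)$ in almost every direction of $L(x,0)$.

If $(x,0)$ were an Alexandrov point, then (1) and the Lipschitz property would give a second-order Taylor expansion of $f$ at $x$. At a density point of $E$, its polynomial would vanish. However, the points $x_j\in G_j$ nearest to $x$ satisfy $f(x_j)\ge4^{-j}\ge|x_j-x|^2$. Hence $(x,0)$ fails to be an Alexandrov point for almost every $x\in E$.

**Example 5.2.** *Second-order derivability alone does not give Theorem 4.1.* For a large number $b$, define a Lipschitz $C^1$ map $\psi=(\psi_0,\psi_1):\mathbb R\to\mathbb C^2$ by

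$$\psi_l(a):=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 2)}b^{-3j/2}\exp(\mathrm i\,b^ja).$$

The contribution of the $j$th term to $\psi(a+r)-\psi(a)-r\psi'(a)$ has modulus comparable, with absolute constants, to $|r|^{3/2}\min\{\vartheta^{1/2},\vartheta^{-1/2}\}$, where $\vartheta=b^j|r|$. For $0<|r|\le1$, one index satisfies $b^{-1/2}\le\vartheta\le b^{1/2}$, and its minimum is at least $b^{-1/4}$. The other minima of the same parity sum to at most $4b^{-3/4}$. For large $b$, there is therefore $\varepsilon>0$ with

$$|\psi(a+r)-\psi(a)-r\psi'(a)|\ge\varepsilon|r|^{3/2}\quad\text{for all }a\text{ and }|r|\le1.\tag{10}$$

Let $G\subset\mathbb R^5$ be the graph of $\psi$, and let $S$ be the epigraph of $-\operatorname{dist}(\cdot,G)$. At $z=(x,0)$ with $x\in G$, the sets $S_{z,\rho}$ converge to the epigraph of $-\operatorname{dist}(\cdot,T_xG)$. Hence $L(z)=T_xG\times\{0\}$. By (10), $T^2(S,z,w)=K^2(S,z,w)=\mathbb R^6$ for nonzero $w\in L(z)$. So $S$ is second-order derivable, with nonempty sets, in every direction of $L(z)$.

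Yet (10) shows that the curve $G\times\{0\}\subset\Sigma_1$ meets every $C^{1,1}$ curve in a discrete set.

**Example 5.3.** *Theorem 4.1 fails with $C^2$ in place of $C^{1,1}$, and Theorem 5.1 needs its exceptional set.* Let $f:\mathbb R\to\mathbb R$ be a second primitive of a bounded increasing function that jumps at every rational. Its graph is a $C^{1,1}$ curve, so it is asymptotically derivable everywhere. The points above the rationals are not Alexandrov points. If countably many $C^2$ curves covered the graph, Baire's theorem would make $f$ of class $C^2$ on some interval.

## 6 Generic Optimality Conditions

We return to $(P)$. Let $Z=X\times Y$, let $m:=\dim Y$, and assume that $S=\operatorname{epi}(F)$ is closed. For a linear map $A:X\to Y$, consider

$$(P_A)\qquad\text{minimize } F(x)+Ax\quad\text{subject to}\quad x\in X.$$

Given $A$ and $\lambda\in Y$, we write

$$\Pi(x,y):=Ax+y,\qquad c:=\Pi^*\lambda=(A^*\lambda,\lambda).$$

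**Definition 6.1.** *Let $\bar z=(\bar x,\bar y)\in\operatorname{gph}(F)$.*

1. *The point $\bar z$ is a local weak minimizer of $(P_A)$ if $F(x)+Ax$ does not meet $\Pi\bar z-\operatorname{int}(C)$ for $x$ near $\bar x$.*
2. *It is a strict local minimizer of order two (cf. [12]) if $F(\bar x)\cap(\bar y-C)=\{\bar y\}$ and, for some $\varepsilon>0$ and all $x$ near $\bar x$,*
$$\operatorname{dist}(\Pi\bar z,F(x)+Ax+C)\ge\varepsilon|x-\bar x|^2.$$
3. *It is stationary with multiplier $\lambda$ if $\langle\lambda,Au+v\rangle\ge0$ whenever $v\in DF_+(\bar z)(u)$, that is, if $c\in T(S,\bar z)^*$.*
4. *A direction $w=(u,v)$ is critical if $v\in DF_+(\bar z)(u)$ and $Au+v\in-C$.*

The next lemma uses the absence of an exceptional set in Theorem 4.1. An arbitrary $\mathcal H^k$-null set of points could be stationary for a set of parameters of positive measure.

**Lemma 6.1.** *For Lebesgue almost every $(A,\lambda)$, every $z\in\bigcup_k\Gamma'_k$ with $c\in T(S,z)^*$ has the following properties.*

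*(a) It is an Alexandrov point.*

*(b) We have $\langle c,h\rangle>0$ for all $h\in T(S,z)\setminus L(z)$.*

*(c) Put $N:=L(z)\cap\ker\Pi$ and $Q(w):=\langle c,q(w)\rangle$. Either $N=\{0\}$, or $\Pi L(z)=\lambda^\perp$ and $Q$ is nondegenerate on $N$.*

*Proof.* We discard $\lambda=0$. For $\lambda\ne0$, the linear map $A\mapsto A^*\lambda$ is onto. By Fubini's theorem, we may thus discard any null set of vectors $c$.

There are countably many points with $k=0$. For each of them, discard the boundary of the convex cone $T(S,z)^*$. Points with $k=d$ require $c=0$. It remains to treat one set $E$ from Lemma 5.1 with $1\le k<d$.

The normal spaces of its graph $M$ are parametrized by the locally Lipschitz map

$$\mathbf n:H\times H^\perp\to Z,\qquad\mathbf n(a,\nu):=\nu-\psi'(a)^*\nu.$$

This map sends null sets to null sets. If $z\in E$ and $c\in T(S,z)^*$, then $c\perp L(z)$, so $c=\mathbf n(\pi z,\nu)$ for some $\nu$. For $E$ of kind (II), discard $\mathbf n(\pi E\times H^\perp)$. This proves (a). From now on, $E$ is of kind (I).

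For (b), consider those $a\in H$ for which $z=a+\psi(a)$ belongs to $S$ and $S_{z,\rho}$ converges. They form a Borel set containing $\pi E$, on which $T(S,z)=\lim_nS_{z,1/n}$ is a Borel function of $a$. For these $a$, put

$$\mu(a,\nu):=\inf\{\langle\nu,h\rangle\mid h\in T(S,z)\cap H^\perp,\ |h|=1\}.$$

This is a Borel function, because the infimum is lower semicontinuous in the pair $(T(S,z),\nu)$. For fixed $a$, its zero set lies in the boundary of the convex cone $\{\nu\mid\mu(a,\nu)\ge0\}$. Hence $\{\mu=0\}$ is null, and we discard its image under $\mathbf n$. For $z\in E$ we have

$$T(S,z)=L(z)+(T(S,z)\cap H^\perp),$$

and $\langle c,h\rangle=\langle\nu,h\rangle$ on $H^\perp$. This gives (b).

For (c), let $z\in M$ and $c\perp L:=T_zM$. Put $Q:=\langle c,q_z(\cdot)\rangle$, viewed also as a symmetric operator on $L$. Let $J:L\to\lambda^\perp$ be the restriction of $\Pi$. Condition (c) says that either $J$ is injective or the operator

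$$\begin{pmatrix}Q&J^*\\J&0\end{pmatrix}\quad\text{on }L\times\lambda^\perp\tag{11}$$

is invertible. The triples $(z,A,\lambda)$ with $c\perp T_zM$ that violate this condition form a closed set in the region $\lambda\ne0$. Its projection to the pairs $(A,\lambda)$ is σ-compact, hence measurable. We show that this projection is null by Fubini's theorem.

The map $\mathbf n$ is now $C^1$. Its derivative is invertible exactly when $\langle\nu,\psi''(a)\rangle$ is nondegenerate, that is, when $Q$ is nondegenerate on $L$. By Sard's theorem, almost every $c$ is a regular value. For such a $c$, only countably many $z\in M$ satisfy $c\perp T_zM$, and $Q$ is nondegenerate at each. Fix $c$ and one of these points.

The remaining freedom in $A$ is the addition of an arbitrary linear map $A_1:X\to\lambda^\perp$. As $A_1$ varies, $J$ ranges over all linear maps $L\to\lambda^\perp$ that agree with $(0,v)\mapsto v$ on $L_0:=L\cap(\{0\}\times Y)$. Notice that $\dim L_0\le m-1$.

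If $k\le m-1$, one such $J$ is injective. Some minor of order $k$ is then a nonzero polynomial in $A_1$.

If $k\ge m$, choose a subspace $N\subset L$ of dimension $k-m+1$ such that $N\cap L_0=\{0\}$ and $Q$ is nondegenerate on $N$. Each requirement holds on a nonempty Zariski open set of subspaces, so both can be met. Some admissible $J$ is onto and has kernel $N$. Thus the determinant of (11) is a nonzero polynomial in $A_1$.

In both cases, (c) holds for almost every $A_1$. □

**Theorem 6.1.** *Assume that $\operatorname{epi}(F)$ is closed. For Lebesgue almost every $(A,\lambda)$ the following holds. Let $\bar z\in\operatorname{gph}(F)$ be stationary for $(P_A)$ with multiplier $\lambda$, and assume that $\operatorname{epi}(F)$ is asymptotically derivable at $\bar z$ in a nonmeagre set of directions of $L(\bar z)$. Then $\bar z$ is an Alexandrov point, the critical directions form a subspace, and the following are equivalent.*

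*(i) The point $\bar z$ is a local weak minimizer of $(P_A)$.*

*(ii) For every critical direction $w$, every $x\in X$, and every $y\in D_c^2F_+(\bar z,w)(x)$, we have $\langle\lambda,Ax+y\rangle\ge0$.*

*(iii) The inequality in (ii) holds strictly whenever $w\ne0$.*

*(iv) The point $\bar z$ is a strict local minimizer of order two of $(P_A)$.*

*Proof.* Take $(A,\lambda)$ as in Lemma 6.1, with $\lambda$ outside the boundary of $C^*$. Write $T:=T(S,\bar z)$ and $L:=L(\bar z)$. Since $\{0\}\times C\subset T$, we have $\lambda\in C^*$, and hence $\lambda\in\operatorname{int}(C^*)$.

If $w$ is critical, then $0\le\langle c,w\rangle=\langle\lambda,\Pi w\rangle\le0$. It follows that $\Pi w=0$ and, by Lemma 6.1(b), that $w\in L$. Thus the critical directions form the subspace $N$.

By (2), the minimum of $\langle c,\cdot\rangle$ on $T^2(S,\bar z,w)$ is $Q(w)$ for $w\in N$. So (ii) says that $Q$ is positive semidefinite on $N$, and (iii) says that it is positive definite there. These are equivalent by Lemma 6.1(c). The implication (iv) ⇒ (i) follows from the definitions.

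(i) ⇒ (ii). Suppose that $Q(w)<0$ for some $w\in N$. Choose $e\in\operatorname{int}(C)$ with $\langle\lambda,\Pi q(w)+e\rangle=0$. Since $N\ne\{0\}$, we have $\Pi L=\lambda^\perp$. Hence there is $l\in L$ with $\Pi(q(w)+l)=-e$. By (2), there are points

$$z_n=\bar z+r_nw+\tfrac12r_n^2h_n\in S,\qquad r_n\downarrow0,\quad h_n\to q(w)+l.$$

For large $n$, we have $\Pi z_n\in\Pi\bar z-\operatorname{int}(C)$. This contradicts (i).

(iii) ⇒ (iv). If $\bar y-e\in F(\bar x)$ with $e\in C\setminus\{0\}$, then $(0,-e)\in T$, contrary to stationarity. It remains to prove the growth condition. If it fails, there are points $z_n=(x_n,y_n)\in S$ with $x_n\to\bar x$, $x_n\neq\bar x$, and

$$\Pi(z_n-\bar z)=o(|x_n-\bar x|^2).$$

Then $r_n:=|z_n-\bar z|\to0$. Along a subsequence, $(z_n-\bar z)/r_n$ converges to a unit vector $w\in T\cap\ker\Pi=N$. Write

$$z_n=\bar z+w_n+q(w_n)/2+\nu_n,\qquad w_n\in L,\quad\nu_n\in L^\perp,$$

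and put $\rho_n:=r_n^2+|\nu_n|$. Then $w_n/r_n\to w$. Passing to a further subsequence, let $r_n^2/\rho_n\to\tau$ and $\nu_n/\rho_n\to h$, so that $\tau+|h|=1$. By (1), $h\in T\cap L^\perp$. Therefore

$$0=\lim_n\frac{\langle c,z_n-\bar z\rangle}{\rho_n}=\frac\tau2Q(w)+\langle c,h\rangle.$$

The right-hand side is positive by (iii) and Lemma 6.1(b). This contradiction completes the proof. □

## 7 Concluding Remarks

For closed subsets of Euclidean space, asymptotic derivability along the lineality spaces yields a $C^{1,1}$ cover of every stratum and a second-order expansion almost everywhere on it. The restriction to directions of $L(z)$ in Theorem 5.1 is necessary. The closure of $\{(x,x^2\sin\log x)\mid x>0\}$ is asymptotically derivable at the origin in the direction $(1,0)$, but it is not second-order derivable there. Its product with $\mathbb R^k$ shows the same behavior along a whole stratum.

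Theorem 6.1 makes no assertion about weak minimizers that have no multiplier, or only exceptional ones. Our proofs use finite dimensionality throughout, and the corresponding questions in the normed spaces of [13] are not settled here.
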